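# List Regression from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju and Sarmasarkar characterized when a learner can output $k$ real numbers, one of which is close to the observed label. In the usual statistical model of regression, however, one observes $h(x)+\xi$ and wants $h(x)$. We study list regression in this model.

We show that the $k$-fat-shattering dimension characterizes learnability, and that the learner must know exactly $2k-1$ moments of the noise. For each fixed $k$, we then determine the worst-case sample complexity up to logarithmic factors. If the dimension is at most $d$ at all scales, it is $d(\sigma/\varepsilon)^{4k-2}+d/\varepsilon$ at noise level $\sigma$. If the dimension is bounded only at a scale proportional to $\varepsilon$, which is all that noiseless learning requires, the optimal exponent becomes $3\cdot2^{k-1}$ for $k\ge2$. Longer output lists improve neither exponent.

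## 1 Introduction

A list learner makes several predictions and is charged for the best one. For classification, both the learnable classes [CP23] and their sample complexity [Pab26] are now understood. For regression, Pabbaraju and Sarmasarkar [PS24] showed that the $k$-OIG dimension governs realizable learning, and the $k$-fat-shattering dimension governs agnostic learning.

Their motivating example is a physical quantity recorded under several conventions, such as different units. Such records also carry measurement error, and the user wants a list containing the true value. Neither of their settings promises this. Suppose that $h\equiv1/2$ and the error is $\pm1/4$. The list $\{1/4,3/4\}$ has zero loss on the observed labels, so it meets the agnostic guarantee, yet both entries are far from the truth. A single prediction can average the noise away, whereas a list is rewarded for fitting it.

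We therefore ask: **which classes can be list learned through additive noise, what must be known about the noise, and how many samples are needed?**

For $k=1$, Bartlett, Long and Williamson [BLW96] showed that the fat-shattering dimension characterizes learning with observation noise. For $k\ge2$, the closest results concern mixtures. Heinrich and Kahn [HK18] and Wu and Yang [WY20] proved that estimating a $k$-atomic distribution through Gaussian noise takes $\Theta(\varepsilon^{-(4k-2)})$ samples. That problem corresponds to one hypothesis class, the functions with at most $k$ values, and our smaller exponent is inherited from it. In a general class the right list varies with $x$, each $x$ may be seen only once, and the values need only lie *near* $k$ points. The last difference produces our larger exponent, for which we know no precedent. Work on nonparametric mixtures [AY21, AT22] aims to recover the individual components, and list estimation [ZGSR26, Mer26] concerns a finite-dimensional parameter.

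### 1.1 Overview of Results

We measure the absolute loss against the clean value $h(x)\in[0,1]$, and treat list sizes as constants. The noise is subgaussian with scale $\sigma$, and some of its moments are known. Its law may otherwise be unknown and depend on $x$.

**Theorem 1** (Informal, Learnability, see Theorems 6, 7). *A class is $k$-list learnable under Gaussian noise if and only if its $k$-fat-shattering dimension is finite at every scale. Such a class remains learnable when only the first $2k-1$ moments of the noise are known. With $2k-2$ known moments, it may be unlearnable with lists of any finite size.*

For $k=1$, the moment condition is the familiar requirement that the mean of the noise be known.

**Theorem 2** (Informal, Sample Complexity, see Theorems 3, 4). *Let $k\ge2$. Over classes of $k$-fat-shattering dimension at most $d$, the worst-case sample complexity is*
$$\widetilde\Theta\big(d(\sigma/\varepsilon)^{\alpha}+d/\varepsilon\big).$$
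*Here $\alpha=4k-2$ if the dimension bound holds at all scales, and $\alpha=3\cdot2^{k-1}$ if it holds at scale $c\varepsilon$ for a small constant $c$. The lower bounds apply to output lists of any fixed size.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha$, all scales | 2 | 6 | 10 | 14 | 18 | 22 |
| $\alpha$, scale $c\varepsilon$ | 2 | 6 | 12 | 24 | 48 | 96 |

The bounds of [PS24] use the dimension only at scale $\Theta(\varepsilon)$, and their exponent is at most 2 for every $k$. Under noise, once $k\ge3$, the behavior of the class far below the target accuracy changes the rate. This also happens when the dimension grows polynomially, as $\gamma^{-p}$. The classical exponent $p+2$ becomes $p+6$ for $k=2$. For larger $k$, the additive term tends to $4k-2$ as $p\to0$, and to $3\cdot2^{k-1}$ as $p\to\infty$ (Theorem 5).

Our learner builds finitely many candidates from unlabeled data, as in [HKLM22], using the compression scheme of [PS24]. It selects one by pairwise tests, in the tradition of [Bir83]. As in [WY20], polynomials are the right tests, because they can be estimated without bias through the noise. A test of degree $q$ costs about $(\sigma/\varepsilon)^{2q}$ samples.

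The main work is to find the degree needed to tell two lists apart. If the target lies exactly in one of the lists, interpolation gives degree $2k-1$. If it only lies nearby, the polynomial must stay small on a whole interval around each entry that the lists share. We show that each shared entry costs at most a doubling of the degree (Lemma 3.1), and can force one (Lemma 3.5).

## 2 Preliminaries and Notation

Throughout, $\mathcal H\subseteq[0,1]^{\mathcal X}$, with the customary measurability assumptions. A *$k$-list* is a nonempty subset of $[0,1]$ with at most $k$ elements. We write $\ell(L,t)=\min_{a\in L}|a-t|$. For a distribution $\mathcal D$ on $\mathcal X$ and a target $h$, a list hypothesis $\mu$ has error
$$\operatorname{err}(\mu)=\mathbb E_{x\sim\mathcal D}\,\ell(\mu(x),h(x)).$$
Implied constants may depend on the list sizes. The notation $\widetilde O$ also hides powers, depending on $k$, of $\log(d(1+\sigma)/\varepsilon)$. We set
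$$q_k=\max_{0\le s\le k-1}2^s\big(2(k-s)-1\big)=\begin{cases}1,&k=1,\\3\cdot2^{k-2},&k\ge2.\end{cases}\tag{1}$$

**Definition 1** ($(\gamma,k)$-fat-shattering dimension [PS24]). Anchors $c_1<\dots<c_k$ in $[0,1]$, spaced at least $2\gamma$ apart, define the $k+1$ *buckets*
$$(-\infty,c_1-\gamma],\quad[c_1+\gamma,c_2-\gamma],\quad\dots,\quad[c_k+\gamma,\infty).$$
Points $x_1,\dots,x_d$ are shattered if each can be given anchors so that every choice of one bucket per point is realized by some $h\in\mathcal H$. The supremum of such $d$ is $\mathbb D_{\gamma,k}(\mathcal H)$.

An interval of length less than $2\gamma$ meets at most one bucket.

### 2.1 Learnability under Noise

**Definition 2** (Noise model). A noise model $\mathcal N$ of *order* $q$ and *scale* $\sigma$ is given by numbers $\lambda_1,\dots,\lambda_q$. It is the set, assumed nonempty, of all laws satisfying
$$\mathbb E\,e^{\xi^2/(4\sigma^2)}\le2,\qquad\mathbb E\,\xi^i=\lambda_i\quad(1\le i\le q).$$

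**Definition 3** (Noisy list regression). The learner knows $\mathcal H$ and $\mathcal N$. It receives i.i.d. examples $(x,h(x)+\xi)$, where $x\sim\mathcal D$, $h\in\mathcal H$, and the conditional law of $\xi$ given $x$ lies in $\mathcal N$. We let $m^K_{\mathcal H}(\varepsilon,\mathcal N)$ be the least sample size at which some $K$-list learner has expected error at most $\varepsilon$ on every such instance. When the noise is known to be $N(0,\sigma^2)$, we write $m^K_{\mathcal H}(\varepsilon,\sigma)$. The class is *$K$-list learnable* if the relevant quantity is finite for all $\varepsilon>0$.

For $N(0,\sigma^2)$ the exponential moment above equals $\sqrt2$. Hence our upper bounds cover Gaussian noise.

### 2.2 Sample Compression

Fix $\gamma\in(0,1/4)$ and $d\ge\max(1,\mathbb D_{\gamma,k}(\mathcal H))$. A *threshold* $\tau$ is a strictly increasing $k$-tuple of multiples of $2\gamma$ in $[0,1]$. If $y$ is at distance at least $\gamma$ from all entries of $\tau$, let $\operatorname{Thr}_\tau(y)$ be the number of entries below $y$. Otherwise let $\operatorname{Thr}_\tau(y)=\star$. We use one result from [PS24].

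**Lemma 2.1** ([PS24, Section 3.1.2, Minimax lemma], with grid width $2\gamma$). *For each $n$, there is a map from sequences of at most $s_0=O(d\ln(n/\gamma))$ triples $(x,\tau,b)$, with $b\in\{0,\dots,k\}$, to functions $J$ that assign to each pair $(x,\tau)$ at most $k$ elements of $\{0,\dots,k\}$. It has the following property. For all $h\in\mathcal H$ and $x_1,\dots,x_n$, some sequence using only these points yields*
$$\operatorname{Thr}_\tau(h(x_i))\in J(x_i,\tau)\cup\{\star\}\quad\text{for all }i,\tau.$$

Enumerating the sequences requires no labels. This gives the next lemma, proved in Appendix A.

**Lemma 2.2** (Candidates). *From $n$ unlabeled samples one can construct a set $\mathcal C$ of $k$-list hypotheses with $\ln|\mathcal C|=O(d\ln^2(n/\gamma))$. For every $h\in\mathcal H$ and $\mathcal D$, with probability at least $1-\delta$, some $\mu^\star\in\mathcal C$ satisfies*
$$\Pr_{x\sim\mathcal D}\big[\ell(\mu^\star(x),h(x))>4\gamma\big]=O\!\left(\frac{d\ln^2(n/\gamma)+\ln(1/\delta)}n\right).$$

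## 3 Sample Complexity of Noisy List Regression

### 3.1 Upper Bound for Noisy List Regression

**Theorem 3** (Upper bound). *For every $k\ge1$ there is $c_k>0$ with the following property. Let $\varepsilon\in(0,1/2)$, $\sigma>0$ and $d\ge1$, and take either*

- *(a) $q=2k-1$ and $\gamma=c_k(\varepsilon/(1+\sigma))^{2k}$, or*
- *(b) $q=q_k$ and $\gamma=c_k\varepsilon$.*

*If $\mathbb D_{\gamma,k}(\mathcal H)\le d$, then for every noise model $\mathcal N$ of order $q$ and scale $\sigma$,*
$$m^k_{\mathcal H}(\varepsilon,\mathcal N)\le\widetilde O\big(d(\sigma/\varepsilon)^{2q}+d/\varepsilon\big).$$

The proof has three steps. We separate two lists by a polynomial (Section 3.1.1), turn it into a bounded statistic of the noisy label (Section 3.1.2), and select a candidate (Section 3.1.3).

Let $\eta$ be a small constant multiple of $\varepsilon$, fixed at the end. Put
$$\zeta=\frac{1+\sigma}\eta,\qquad r=\eta+4\sigma\sqrt{q\ln(e+\zeta)},\qquad M=\eta(r/\eta)^q\ge r.$$
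Set $\beta=\eta(\eta/r)^{2k-2}$ in case (a), and $\beta=\eta$ in case (b). Since $(r/\eta)^{2k-2}=O(\zeta^{2k-1})$ and $\eta\ge1/\zeta$, a small enough $c_k$ ensures $4\gamma\le\beta$ in both cases.

For noise in $\mathcal N$ we have $\Pr[|\xi|>r]\le2e^{-r^2/(4\sigma^2)}$. Also $e^{-r^2/(16\sigma^2)}\le(e+\zeta)^{-q}$ and $(r/\sigma)^qe^{-r^2/(16\sigma^2)}=O(1)$. Together these give
$$\Pr[|\xi|>r]\le\eta,\qquad M\sqrt{\Pr[|\xi|>r]}=O(\eta).\tag{2}$$

#### 3.1.1 Construction of a Separating Polynomial

**Lemma 3.1** (Separating polynomial). *Let $L,L'$ be $k$-lists whose $\eta$-neighborhoods lie in an interval $W$ of length at most $8kr$. There is a polynomial $\phi$ of degree at most $q$ such that*

1. *$\phi(t)\ge\ell(L',t)-O(\eta)$ whenever $\ell(L,t)\le\beta$;*
2. *$\phi(t)\le O(\eta)$ whenever $\ell(L',t)\le\beta$;*
3. *$r^i|\phi^{(i)}|=O(M)$ on $W$, for every $i\ge0$.*

*Proof.* Call $a\in L$ *exposed* if $\rho=\ell(L',a)\ge10k\eta$. For each exposed $a$ we construct a polynomial of the form
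$$\phi_a(t)=\rho\prod_z\frac{z-t}{z-a},\tag{3}$$
with at most $q$ real roots $z$, counted with multiplicity, all satisfying $|z-a|\ge\rho/2$.

Any such polynomial satisfies property 3. Indeed $\rho\le8kr$, so on $W$ each factor has absolute value at most $24kr/\rho$ and slope at most $2/\rho$ in absolute value. Thus $r^i|\phi_a^{(i)}|=O(\rho(r/\rho)^q)=O(M)$.

**Case (a).** Take as roots all $z\in L\cup L'$ with $|z-a|\ge\rho$. There are at most $2k-1$. Then $\phi_a$ vanishes on $L'$, is nonnegative on $L$, and equals $\rho$ at $a$. So $\phi=\sum_a\phi_a$ has properties 1 and 2 at the points of $L$ and $L'$ themselves. They extend to distance $\beta$, because $|\phi'|=O(M/r)=O(\eta/\beta)$ on $W$.

**Case (b).** Call the connected components of the closed $\eta$-neighborhood of $L\cup L'$ *blocks*. Each has length at most $4k\eta$. A block is *mixed* if it meets both lists. Otherwise it is *pure*, and is *positive* or *negative* according as it meets $L$ or $L'$.

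Fix an exposed $a$, and translate and rescale so that $a=0$ and $\eta=1$. The block of $0$ is positive. If there are $s$ mixed blocks, then $s\le k-1$ and there are at most $2(k-s)$ pure blocks. Put $j=2(k-s)-1$. Choose a point of $L'$ in each mixed block, and order these points so that $\rho\le|b_1|\le\dots\le|b_s|$. Define
$$Q(t)=\prod_{i=1}^s(1-t/b_i)^{e_i},\qquad e_i=2^{i-1}j.$$

We next correct the signs of $Q$. For a pure block $B$, let $\chi(B)$ be the sign of $Q$ on $B$ if $B$ is positive, and the opposite sign if $B$ is negative. Whenever two consecutive pure blocks have different values of $\chi$, take the one farther from $0$ and mark its endpoint nearest to $0$. Let $P(t)=\prod_z(1-t/z)$ over the marked points. Then $\deg P\le j$, and $P$ has sign $\chi(B)$ in the interior of each pure block $B$.

Every block contained in $(-\rho,\rho)$ is positive and has $Q>0$, so none of these blocks receives a mark. Hence every marked point satisfies $|z|\ge\rho-4k\ge\rho/2$.

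The polynomial $\phi_a=\rho PQ$ therefore has the form (3), and by (1) its degree is at most $2^sj\le q_k$. It is nonnegative on positive blocks and nonpositive on negative blocks. On $[-1,1]$ each factor is at least $1/2$, so $\phi_a\ge2^{-q}\rho$ there.

Now let $t$ lie in the mixed block of $b_i$, so that $|t-b_i|\le4k$ and $|t|\le2|b_i|$. We bound the absolute values of the linear factors in three groups.

- The factors from $P$ and $b_1,\dots,b_{i-1}$ number at most $j+e_1+\dots+e_{i-1}=e_i$. Each is at most $5|b_i|/\rho$.
- Each of the $e_i$ factors from $b_i$ is at most $4k/|b_i|$.
- Each remaining factor is at most $3$.

The powers of $|b_i|$ cancel, leaving
$$|\phi_a(t)|\le\rho\,(20k/\rho)^{e_i}\,3^q\le(60k)^q.$$

Undo the rescaling and set $\phi=2^q\sum_a\phi_a$. A point within $\eta$ of $L'$ lies in a negative or mixed block, which gives property 2. A point $t$ within $\eta$ of some $a\in L$ lies in a positive or mixed block, so every summand is at least $-O(\eta)$. If $a$ is exposed, then $2^q\phi_a(t)\ge\ell(L',a)$. Otherwise $\ell(L',t)=O(\eta)$. This gives property 1. ∎

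#### 3.1.2 Evaluating the Polynomial through the Noise

To obtain the right dependence on $\sigma$, we apply Lemma 3.1 separately on short windows.

**Lemma 3.2** (Test statistic). *For any $k$-lists $L,L'$ there is a function $\psi=\psi_{L,L'}:\mathbb R\to\mathbb R$ with $|\psi|=O(M)$ such that, for every noise law in $\mathcal N$,*
$$\begin{aligned}\mathbb E\,\psi(t+\xi)&\ge\min(\ell(L',t),3r)-O(\eta)&&\text{if }\ell(L,t)\le\beta,\\\mathbb E\,\psi(t+\xi)&\le O(\eta)&&\text{if }\ell(L',t)\le\beta.\end{aligned}$$

*Proof.* The *windows* are the components of the closed $2r$-neighborhood of $L\cup L'$. Each has length at most $8kr$. If a window $W$ meets both lists, let $\phi_W$ be given by Lemma 3.1 for $L\cap W$ and $L'\cap W$. Let $\phi_W\equiv3r$ if $W$ meets only $L$, and $\phi_W\equiv0$ if it meets only $L'$. For $t\in W$, both desired inequalities hold with $\phi_W(t)$ in place of the expectation.

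Put $\lambda_0=1$. Every polynomial $f$ of degree at most $q$ satisfies $\mathbb Ef(t+\xi)=\sum_{i\le q}\lambda_if^{(i)}(t)/i!$. Let $\sum_ia_iz^i$ be the formal reciprocal of $\sum_{i\le q}\lambda_iz^i/i!$, and set
$$g_W=\sum_{i\le q}a_i\phi_W^{(i)}.$$
Then $\mathbb Eg_W(t+\xi)=\phi_W(t)$. Since $|\lambda_i|=O(\sigma^i)$, induction gives $|a_i|=O(\sigma^i)=O(r^i)$ for $i\le q$. So $g_W$ also has property 3 of Lemma 3.1.

Define $\psi=g_W$ on each window $W$, and $\psi=0$ elsewhere. Let $t\in W$ be within $\beta$ of $L\cup L'$. Then $\psi(t+\xi)=g_W(t+\xi)$ whenever $|\xi|\le r$. Taylor expansion at $t$ gives $|g_W(t+\xi)|=O(M(1+|\xi|/r)^q)$, whose $L_2$ norm is $O(M)$. By Cauchy–Schwarz and (2),
$$|\mathbb E\psi(t+\xi)-\phi_W(t)|=O\big(M\sqrt{\Pr[|\xi|>r]}\big)=O(\eta).\qquad∎$$

#### 3.1.3 Selecting a Candidate

*Proof of Theorem 3.* Apply Lemma 2.2 to $n_1=\widetilde O(d(1+M)/\eta)$ points. With probability at least $1-\eta$, some $\mu^\star\in\mathcal C$ has
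$$\kappa:=\Pr[\ell(\mu^\star(x),h(x))>\beta]\le\eta/(1+M).$$
Condition on such a sample. Draw $n_2$ fresh examples $(x_i,y_i)$, and for $\mu,\mu'\in\mathcal C$ define
$$T(\mu,\mu')=\frac1{n_2}\sum_i\psi_{\mu(x_i),\mu'(x_i)}(y_i),\qquad F(\mu')=\frac1{n_2}\sum_i\mathbf 1[\ell(\mu'(x_i),y_i)>2r].$$
The learner returns a candidate $\hat\mu$ minimizing
$$\operatorname{score}(\mu')=F(\mu')+\max\Big(0,\max_{\mu\in\mathcal C}T(\mu,\mu')\Big).$$

Take $n_2$ to be a large constant times $((M/\eta)^2+1/\eta)\ln(|\mathcal C|/\eta)$. By the Hoeffding and multiplicative Chernoff bounds, with probability at least $1-\eta$ all these statistics satisfy
$$|T-\mathbb ET|\le\eta,\qquad\tfrac12\mathbb EF-\eta\le F\le2\mathbb EF+\eta.$$
Here and below, $\mathbb ET$ and $\mathbb EF$ denote population values for fixed arguments.

By (2), $\mathbb EF(\mu^\star)\le\kappa+\eta$. By Lemma 3.2, $\mathbb ET(\mu,\mu^\star)\le O(\eta+\kappa M)=O(\eta)$ for every $\mu$. So $\mu^\star$, and hence $\hat\mu$, has score $O(\eta)$. Writing $e(x)=\ell(\hat\mu(x),h(x))$, the same two results give
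$$\Pr[e(x)>3r]\le\mathbb EF(\hat\mu)+\eta=O(\eta),$$
$$\mathbb E\min(e(x),3r)\le\mathbb ET(\mu^\star,\hat\mu)+O(\eta+\kappa M)\le O(\eta).$$
Since $e\le1$, we get $\operatorname{err}(\hat\mu)=O(\eta)$. The two failure events add at most $2\eta$ to the expected error. Choose $\eta$ so that the total is at most $\varepsilon$. Finally,
$$n_1+n_2=\widetilde O\big(d(r/\eta)^{2q}+d/\eta\big)=\widetilde O\big(d(\sigma/\varepsilon)^{2q}+d/\varepsilon\big).\qquad∎$$

### 3.2 Lower Bound for Noisy List Regression

**Theorem 4** (Lower bound). *Fix $K\ge k\ge1$ and $c\in(0,1)$. Let $d\ge K+1$, $\sigma>0$ and $0<\varepsilon\le\varepsilon_0$. In each of the cases*

- *(a) $q=2k-1$, and $\mathbb D_{\gamma,k}(\mathcal H)\le d$ for all $\gamma$,*
- *(b) $q=q_k$, and $\mathbb D_{c\varepsilon,k}(\mathcal H)\le d$,*

*there is a class $\mathcal H$ satisfying the dimension bound for which*
$$m^K_{\mathcal H}(\varepsilon,\sigma)\ge\Omega\big(d(\sigma/\varepsilon)^{2q}+d/\varepsilon\big).$$
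*The number $\varepsilon_0>0$ and the implied constant depend only on $k,K,c$.*

We first reduce the theorem to a moment problem (Section 3.2.1). We solve that problem in Section 3.2.2, and choose parameters in Section 3.2.3.

#### 3.2.1 From Matching Moments to Hard Classes

**Definition 4** (Confusable family). Finitely supported probability measures $\nu_1,\dots,\nu_{K+1}$ on $\mathbb R$ are *$(q,\Delta)$-confusable* if their moments of order less than $q$ agree, and every nonempty set $L$ of at most $K$ reals satisfies
$$\frac1{K+1}\sum_i\int\ell(L,t)\,d\nu_i(t)\ge\Delta.$$

Suppose each $\nu_i$ has an atom $t_i$ of mass at least $w$, and the $t_i$ are pairwise at least $g$ apart. Any such $L$ is at distance at least $g/2$ from some $t_i$. The second condition then holds with
$$\Delta=\frac{wg}{2(K+1)}.\tag{4}$$

Given a family supported in $[0,1]$, define a class $\mathcal H_{u,N}$ on the domain $[u]\times[N]$. We call each set $\{a\}\times[N]$ a *cell*. A function belongs to the class if, on each cell, all its values lie in the support of a single $\nu_i$.

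**Lemma 3.3** (Hard class). *Let a $(q,\Delta)$-confusable family be supported in a subinterval of $[0,1]$ of length $D$.*

1. *If the support of each $\nu_i$ is covered by $k$ intervals of length less than $2\gamma$, then $\mathbb D_{\gamma,k}(\mathcal H_{u,N})\le Ku$.*
2. *Let $v$ be an integer with $1\le v\le(\sigma/D)^{2q}/(36K^2)$, and let $N=4v^2$. Under $N(0,\sigma^2)$ noise, every $K$-list learner for $\mathcal H_{u,N}$ with at most $uv/4$ examples has worst-case expected error at least $\Delta/4$.*

The proof is a standard moment-matching argument, given in Appendix B.

#### 3.2.2 Doubling the Number of Matching Moments

For measures on $k$ points, we use the classical link between quadrature and tridiagonal matrices [GW69].

**Lemma 3.4** (Measures on $k$ points). *For some $\Delta>0$, there is a $(2k-1,\Delta)$-confusable family whose members have at most $k$ atoms each.*

*Proof.* Let $\mathbf A_i$ be the adjacency matrix of the path on $[k]$, with its last diagonal entry replaced by $i$. Let $\nu_i$ be its spectral measure at the first coordinate vector. The $l$-th moment of $\nu_i$ is $(\mathbf A_i^l)_{11}$, a weighted count of closed walks from vertex 1. A closed walk that uses the loop at $k$ has length at least $2k-1$, so lower moments do not depend on $i$. By Perron–Frobenius, the top eigenvalue of $\mathbf A_i$ is an atom of $\nu_i$ and is strictly increasing in $i$. Now apply (4). ∎

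An additional atom buys two more matching moments. An additional interval, placed far enough away, doubles their number.

**Lemma 3.5** (Doubling). *Let $\nu_1,\dots,\nu_{K+1}$ be finitely supported probability measures on $[-R,R]$, with $R\ge1$, whose moments of order less than $j$ agree. Suppose each has at least $j$ atoms, and its atoms are pairwise at least $1/j$ apart and have mass at least $w$. For a sufficiently large $C=C(j,w)$, put*
$$b=CR^j,\qquad E=\{b+l/j:0\le l<j\}.$$
*Then there are probability measures $\nu_i'$ with support $\operatorname{supp}\nu_i\cup E$, and all masses at least $w/4$, whose moments of order less than $2j$ agree.*

*Proof.* Let $U_E$ be uniform on $E$. Fix $i$ and a set $S$ of $j$ atoms of $\nu_i$. Let $\Lambda_z$ be the Lagrange basis polynomials for the $2j$ nodes $z\in S\cup E$. Define
$$\nu_i'=\frac12\nu_i+\frac12U_E+\frac12\sum_{z\in S\cup E}\omega_z\delta_z,\qquad\omega_z=\int\Lambda_z\,d(\nu_1-\nu_i).$$
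A polynomial $f$ of degree less than $2j$ equals $\sum_zf(z)\Lambda_z$. Hence
$$\int f\,d\nu_i'=\frac12\int f\,d\nu_1+\frac12\int f\,dU_E.$$
So the required moments agree, and the total mass is 1. Since $w\le1/j$, the first two terms of $\nu_i'$ give each atom mass at least $w/2$. It remains to show $|\omega_z|\le w/2$. Take $C\ge4$ and $t\in[-R,R]$.

If $z\in E$, then $\Lambda_z$ has $j$ factors from $S$ and $j-1$ from $E$. Therefore
$$|\Lambda_z(t)|\le(4R/b)^j(2bj)^{j-1}=O_j(R^j/b).$$

If $z\in S$, write $\Lambda_z(t)=p_z(t)\prod_{y\in E}\frac{t-y}{z-y}$. Here $\deg p_z=j-1$ and $|p_z(t)|\le(2Rj)^{j-1}$. Each factor of the product is within $4R/b\le1$ of 1. So $|\Lambda_z(t)-p_z(t)|=O_j(R^j/b)$, while $\int p_z\,d(\nu_1-\nu_i)=0$.

In both cases $|\omega_z|=O_j(1/C)$, as required. ∎

**Lemma 3.6** (Measures on $k$ intervals). *Let $k\ge2$. There are constants $A\ge1$ and $c'\in(0,1)$ such that for every $\rho\ge2$ there is a $(q_k,c'\rho)$-confusable family with these properties.*

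1. *The support of each member is covered by $k$ intervals of length 1.*
2. *The union of the supports has diameter $O(\rho^A)$.*
3. *The union of the supports is covered by $k-1$ intervals of length $(K+3)\rho$.*

*Proof.* For $i\in[K+1]$, let $Z_i$ equal $i$ with probability $1/(1+i^2)$, and $-1/i$ otherwise. Each $Z_i$ has mean 0 and variance 1. Start from the laws of $\rho Z_i+U$, where $U$ is independent and uniform on $\{0,1\}$. These agree on moments of order less than 3. Each has four atoms, which lie in two unit intervals and are pairwise at least 1 apart. All atoms lie in $[-\rho,(K+1)\rho+1]$.

Apply Lemma 3.5 a total of $k-2$ times, with $j=3,6,12,\dots$. Each application restores the hypotheses for the next. It adds one unit interval, common to all members, and increases $R$ polynomially. At the end, the moments of order less than $3\cdot2^{k-2}$ agree. The $i$-th measure still has an atom at $\rho i$, with mass bounded below independently of $\rho$. Apply (4) with $g=\rho$. ∎

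#### 3.2.3 Choosing the Scales

*Proof of Theorem 4.* For (a), dilate the family of Lemma 3.4 so that $\Delta=8\varepsilon$. This also handles (b) when $k=1$. For (b) with $k\ge2$, take $\rho=8/(cc')$ in Lemma 3.6 and dilate by $c\varepsilon$. In both cases $\Delta=8\varepsilon$ and the diameter is $D=O(\varepsilon)$, so for small $\varepsilon$ we can translate the family into $[0,1]$.

Put $u=\lfloor d/K\rfloor$ and $v=\lfloor(\sigma/D)^{2q}/(36K^2)\rfloor$. If $v\ge1$, Lemma 3.3 gives the dimension bound and the lower bound $uv/4=\Omega(d(\sigma/\varepsilon)^{2q})$. If $v=0$, then $\sigma=O(\varepsilon)$ and this term is $O(d/\varepsilon)$.

For the term $d/\varepsilon$, use the class $[0,1]^{[d]}$, whose dimension is at most $d$ at every scale. Draw the target's values independently and uniformly. For a sample size $n\ge d$, put mass $1/(2n)$ on each of $d-1$ points. Each is unseen with probability at least $1/2$, and a uniform value has expected distance at least $1/(4K)$ from any $K$-list. The expected error is thus at least $(d-1)/(16Kn)$. Smaller samples cannot do better than $n=d$, so $\Omega(d/\varepsilon)$ examples are needed.

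Taking the harder of the two classes completes the proof. ∎

### 3.3 Classes with Polynomially Growing Dimension

Fix $\sigma,p>0$; in this subsection, implied constants may depend on them. Let $m_{k,p}(\varepsilon)$ be the supremum of $m^k_{\mathcal H}(\varepsilon,\sigma)$ over classes with $\mathbb D_{\gamma,k}(\mathcal H)\le\gamma^{-p}$ for all $\gamma\in(0,1)$.

**Theorem 5** (Nonparametric rates). *There is $B_k$, depending only on $k$, such that as $\varepsilon\to0$,*
$$\Omega\big(\varepsilon^{-p-\max\{4k-2,\;2q_k-B_k/p\}}\big)\le m_{k,p}(\varepsilon)\le\widetilde O\big(\varepsilon^{-p-\min\{4k-2+(2k-1)p,\;2q_k\}}\big).$$
*In particular, $m_{2,p}(\varepsilon)=\widetilde\Theta(\varepsilon^{-(p+6)})$.*

The proof, in Appendix C, uses Lemma 3.6 with $\rho$ a small power of $1/\varepsilon$.

## 4 Characterizing Noisy List Regression

### 4.1 The Condition on the Class

Without noise, a class of infinite $k$-fat-shattering dimension can be learnable, because a single label can encode unboundedly much information [PS24, Section 4]. As in [BLW96], noise removes this possibility.

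**Theorem 6** (Characterization). *The following are equivalent.*

1. *$\mathbb D_{\gamma,k}(\mathcal H)<\infty$ for all $\gamma>0$.*
2. *$\mathcal H$ is $k$-list learnable in every noise model of order $2k-1$.*
3. *$\mathcal H$ is $k$-list learnable under $N(0,\sigma^2)$ noise for some $\sigma>0$.*

*Moreover, $m^k_{\mathcal H}(\varepsilon,\sigma)\ge\sigma^2\,\mathbb D_{\gamma,k}(\mathcal H)/(k+1)$ whenever $\varepsilon\le\gamma/(2(k+1))$.*

*Proof.* Theorem 3(a) shows that 1 implies 2, and clearly 2 implies 3. The final inequality shows that 3 implies 1, so we prove it.

Let $\mathcal D$ be uniform on shattered points $x_1,\dots,x_d$. Choose bucket indices $B=(B_1,\dots,B_d)$ uniformly, and let the target be a fixed hypothesis $h_B$ realizing them. Let $S$ be a sample of size $n$. Comparing each label with $N(1/2,\sigma^2)$ gives $I(B;S)\le n/(8\sigma^2)$.

The anchors at $x_i$ cut $\mathbb R$ into $k+1$ half-open intervals, each containing one bucket. The learner's list at $x_i$ misses one of these intervals; call its index $\hat B_i$. If $B_i=\hat B_i$, the loss at $x_i$ is at least $\gamma$. Put $\pi=1/(k+1)$. If the expected error is at most $\varepsilon$, the numbers $\pi_i=\Pr[B_i=\hat B_i]$ average at most $\pi/2$. By independence of the $B_i$, data processing and convexity,
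$$I(B;S)\ge\sum_iI(B_i;\hat B_i)\ge\sum_i\operatorname{kl}(\pi_i\|\pi)\ge d\operatorname{kl}(\pi/2\,\|\,\pi)\ge\frac{d\pi}8,$$
where $\operatorname{kl}$ is the binary relative entropy. Hence $n\ge\sigma^2d/(k+1)$. ∎

### 4.2 The Condition on the Noise

**Theorem 7** ($2k-1$ moments are necessary). *Let $\mathcal H_k$ consist of all functions $\mathbb N\to[0,1]$ with at most $k$ values. Then $\mathbb D_{\gamma,k}(\mathcal H_k)\le k$ for all $\gamma$. Let $\mathcal N$ be the model of order $2k-2$ and scale $\sigma$ whose prescribed moments are those of $N(0,\sigma^2)$. Then $\mathcal H_k$ is not $K$-list learnable in $\mathcal N$ for any $K$, even when the noise is independent of $x$.*

*Proof.* Suppose $k+1$ points are shattered. For $j=1,\dots,k$ in turn, take the unused point with the smallest $j$-th anchor, and assign it the bucket just below that anchor. Assign the remaining point its top bucket. These buckets are disjoint and increasing, so they force $k+1$ distinct values. This is a contradiction.

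Next, move the family of Lemma 3.4 into $[0,\kappa]$ by an affine map. It remains $(2k-1,\Delta)$-confusable for some $\Delta>0$. Let $T_l\sim\nu_l$ be independent, and define
$$\xi_i=G+\sum_{l\ne i}T_l,$$
where $G$ is a further independent variable, chosen as follows.

Requiring the first $2k-2$ moments of $\xi_i$ to be Gaussian gives a unitriangular linear system for the moments of $G$. The system does not depend on $i$, and its solution tends to the Gaussian moments as $\kappa\to0$. We realize the solution by adding to the $N(0,\sigma^2)$ density a polynomial of degree at most $2k-2$, restricted to $[-\sigma,\sigma]$ and with integral zero. This is possible because the Gram matrix of the monomials is invertible. The polynomial tends to zero uniformly as $\kappa\to0$. So for small $\kappa$ we obtain a density, and $\mathbb Ee^{\xi_i^2/(4\sigma^2)}\to\sqrt2$. Fix $\kappa$ so that all the $\xi_i$ have laws in $\mathcal N$.

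Given a sample size $n$, let $\mathcal D$ be uniform on $(n+1)^2$ points. Choose $i$ uniformly, draw the target's values independently from $\nu_i$, and use the noise $\xi_i$. With probability at least $1/2$, the training and test points are all distinct. In that event the observed labels are independent copies of $G+\sum_lT_l$, whatever $i$ is, and the clean test value is a fresh draw from $\nu_i$. The expected error is therefore at least $\Delta/2$ for every $n$. ∎

## 5 Conclusion

Gaussian noise leaves the same classes learnable as in agnostic list regression, but it makes the exponent of the sample complexity depend on the list size. That exponent is twice the degree needed to separate two lists: $2k-1$ for points, and $3\cdot2^{k-2}$ for short intervals when $k\ge2$. Our matching bounds are worst-case over classes. We have not optimized the hidden dependence on $k$, and the learner is not computationally efficient. Theorem 5 also leaves a gap.

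**Open Problem.** For $k\ge3$ and a given $p\in(0,\infty)$, what is the exact exponent of $m_{k,p}(\varepsilon)$?

## Appendix A: Proof of Lemma 2.2

For a function $J$ as in Lemma 2.1, let
$$\mathcal Y_x=\{y\in[0,1]:\operatorname{Thr}_\tau(y)\in J(x,\tau)\cup\{\star\}\text{ for all }\tau\}.$$
We adapt the list-merging argument of [PS24]. Suppose $\mathcal Y_x$ contained $k+1$ points with consecutive gaps at least $4\gamma$. Each gap contains a multiple of $2\gamma$ at distance at least $\gamma$ from both ends. For the resulting threshold $\tau$, the set $J(x,\tau)$ would contain all $k+1$ labels, which is impossible.

Let $\mu_J(x)$ be a maximal $4\gamma$-separated subset of $\mathcal Y_x$, or $\{0\}$ if $\mathcal Y_x$ is empty. It is a $k$-list, and every point of $\mathcal Y_x$ is within $4\gamma$ of it.

A *code* is a sequence of at most $s_0$ triples $(i,\tau,b)$ with $i\in[n]$. Replacing $i$ by $x_i$ turns a code into a function $J$, and hence into a hypothesis $\mu_J$. Let $\mathcal C$ be the set of these hypotheses. There are $\exp(O(d\ln^2(n/\gamma)))$ codes. By Lemma 2.1, some code gives a hypothesis within $4\gamma$ of $h$ at every $x_i$.

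If $s_0>n/2$, the claimed bound is trivial. Otherwise, fix a code and condition on the points it uses. Suppose its hypothesis misses $h$ by more than $4\gamma$ with probability greater than $\kappa$. Then it avoids a miss on all the remaining points with probability at most $e^{-\kappa n/2}$. A union bound over codes finishes the proof. ∎

## Appendix B: Proof of Lemma 3.3

**Part 1.** A shattered set of more than $Ku$ points has $K+1$ points in one cell. At the $i$-th of these, some bucket is disjoint from $\operatorname{supp}\nu_i$, because that support meets at most $k$ buckets. No hypothesis realizes these $K+1$ choices together.

**Part 2.** Let $f_i$ be the density of $\nu_i*N(0,\sigma^2)$. We begin with the usual Hermite calculation (see [WY20]). The hypothesis on $v$ forces $D\le\sigma$. Rescale so that $\sigma=1$, and translate so that $\nu_1$ has mean zero. All supports then lie in $[-D,D]$.

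Let $\varphi$ be the standard normal density. Jensen's inequality gives $f_1\ge e^{-1/2}\varphi$. Also,
$$f_i=\varphi\sum_{l\ge0}\frac{\int t^l\,d\nu_i}{l!}\,\mathrm{He}_l,$$
where the Hermite polynomials $\mathrm{He}_l$ are orthogonal under $\varphi$ with squared norms $l!$. In the original units, this gives
$$\chi^2(f_i\|f_1)\le e^{1/2}\sum_{l\ge q}\frac{4(D/\sigma)^{2l}}{l!}\le18(D/\sigma)^{2q}.$$
Relative entropy is at most $\chi^2$. By Pinsker's inequality, for $v'\le v$ the total variation distance between $f_i^{\otimes v'}$ and $f_1^{\otimes v'}$ is at most $1/(2K)$. Consequently,
$$\int\min_if_i^{\otimes v'}\ge\frac12.\tag{5}$$

Let $\mathcal D$ be uniform. Independently for each cell, choose $i$ uniformly from $[K+1]$, and draw the target's values on that cell independently from $\nu_i$. By Markov's inequality, the cell of the test point contains more than $v$ training points with probability at most $1/4$. Given that it contains at most $v$, some two of these points and the test point coincide with probability at most $\binom{v+1}2/N\le1/4$.

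With probability at least $1/2$, neither event occurs. Condition on such a configuration of points, on the labels in the other cells, and on the learner's randomness. Given the index $i$ of the test cell, its $v'\le v$ observed labels have density $f_i^{\otimes v'}$, and the clean test value is an independent draw from $\nu_i$. By (5) and Definition 4, the conditional expected loss is at least $\Delta/2$. The expected error, averaged over targets, is therefore at least $\Delta/4$. ∎

## Appendix C: Proof of Theorem 5

The upper bound follows by substituting $d=\gamma^{-p}$ in the two cases of Theorem 3.

For the lower bounds take $K=k$. The class in Theorem 4(a) that is built from Lemma 3.4 has all its values in an interval of length $D=\Theta(\varepsilon)$. Its dimension is zero at scales $\gamma\ge D$, and at most $ku$ at every scale. Taking $u=\lfloor D^{-p}/k\rfloor$ in Lemma 3.3 gives the exponent $p+4k-2$. This settles $k=1$.

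Now let $k\ge2$ and $q=q_k$, and take $A,c'$ from Lemma 3.6. Put $\theta=4q/p$ and $B_k=8Aq^2$. If $A\theta\ge1$, then $2q-B_k/p\le0$ and there is nothing more to prove. Otherwise, apply Lemma 3.6 with $\rho=8\varepsilon^{-\theta}/c'$, and dilate by $\gamma_0=\varepsilon^{1+\theta}$. The resulting family has $\Delta=8\varepsilon$ and diameter $O(\varepsilon^{1-A\theta})$, so it fits in $[0,1]$ for small $\varepsilon$. Set
$$\gamma_1=(k+3)\rho\gamma_0=\Theta(\varepsilon),\qquad u=\lfloor\gamma_1^{-p}/k\rfloor,\qquad v=\lfloor c''\varepsilon^{-2q(1-A\theta)}\rfloor,\qquad N=4v^2.$$
Here $c''\le1/2$ is small enough for Lemma 3.3(2) to apply. Note that $u\le\varepsilon^{-p}$ and $N\le\varepsilon^{-4q}$. We check the dimension of $\mathcal H_{u,N}$ in three ranges.

- For $\gamma\ge\gamma_1$, it is zero, by Lemma 3.6(3).
- For $\gamma_0\le\gamma<\gamma_1$, it is at most $ku\le\gamma^{-p}$, by Lemmas 3.6(1) and 3.3(1).
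- For $\gamma<\gamma_0$, it is at most the domain size $uN\le\varepsilon^{-p-4q}=\gamma_0^{-p}\le\gamma^{-p}$.

The class is thus admissible, and Lemma 3.3(2) gives
$$m_{k,p}(\varepsilon)\ge uv/4=\Omega\big(\varepsilon^{-p-2q+B_k/p}\big).\qquad∎$$
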